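\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{maintheorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathcal R}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Almost global behavior of a flocking model on a sphere]{Almost global regimes of rendezvous, formation and deployment for a Cucker--Smale model on a sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Cucker--Smale model of Choi, Kwon and Seo for $N\ge3$ agents on the unit sphere, with attraction $\sigma_a>0$ and repulsion $\sigma_r\ge0$. Put $\gamma=(N-1)\sigma_r/(2N\sigma_a)$. Rendezvous and formation are known under a bound on the initial energy, and uniform deployment is known for $\gamma\ge1$. For almost every initial datum, with no bound on the energy, we prove exponential rendezvous if $\gamma=0$, formation if $0<\gamma<2/3$ and $\gamma\ne1/2$, and uniform deployment if $\gamma\ge\frac23(1+N^{-1/3})$. Thus the transition takes place at $\gamma=2/3$ as $N\to\infty$. We also show that almost every solution comes to rest if $\gamma>2/3$. The main step is that, for $\gamma>1/2$, rotating regular polygons attract only a null set, although they may have no unstable eigenvalue. The value $\gamma=1/2$ is left open.
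\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

A group of agents on a sphere may be asked to meet at one point, to hold a pattern, or to spread out. Li and Spong \cite{LS} obtained these three behaviors from one control law made of attraction, repulsion and individual damping. For first order consensus on a sphere over a connected undirected graph, rendezvous occurs from almost every initial datum \cite{MTG}. Over directed graphs, attracting rotations can prevent this \cite{ST}.

In the Cucker--Smale model \cite{CS}, only relative velocities are damped. On a manifold, velocities are compared by parallel transport; see \cite{HKS,CKS1} and, for a recent alignment theorem with bonding forces, \cite{AS}. Choi, Kwon and Seo \cite{CKS} combined this alignment with attraction and repulsion:
\begin{equation}\label{main}
\begin{aligned}
\dot x_i&=v_i,\qquad
\dot v_i=-|v_i|^2x_i+\frac1N\sum_{j}\psi_{ij}(R_{ij}v_j-v_i)+F_i,\\
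F_i&=\frac1N\sum_{j\ne i}\Big(\sigma_a-\frac{\sigma_r}{|x_i-x_j|^2}\Big)(x_j-c_{ij}x_i),\qquad c_{ij}=\ip{x_i}{x_j}.
\end{aligned}
\end{equation}
Here $(x_i,v_i)\in T\mathbb S^2$ for $1\le i\le N$, and $R_{ij}$ is parallel transport from $x_j$ to $x_i$ along the shorter arc. The weight is $\psi_{ij}=\psi(|x_i-x_j|)$, where
\begin{equation}\label{psi}
\psi\in C^1([0,2]),\qquad \psi'\le0,\qquad \psi(2)=0,\qquad \psi'(2)<0.
\end{equation}
An antipodal pair contributes no alignment term. The phase space is $(T\mathbb S^2)^N$, with collisions removed if $\sigma_r>0$. We always assume \eqref{psi}, $N\ge3$, $\sigma_a>0$ and $\sigma_r\ge0$, and we set
\[
\gamma=\frac{(N-1)\sigma_r}{2N\sigma_a},\qquad \bar x=\frac1N\sum_ix_i,\qquad
\rho=\sum_i\Big(1-\frac{\ip{x_i}{\bar x}^2}{|\bar x|^2}\Big)\quad(\bar x\ne0).
\]

\begin{definition}
A solution has an \emph{asymptotic rendezvous} if $\max_{i,j}|x_i-x_j|\to0$ as $t\to\infty$. It has an \emph{asymptotic formation} if $\liminf|\bar x|>0$ and $\rho\to N\gamma>0$. It has an \emph{asymptotic uniform deployment} if $\bar x\to0$.
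\end{definition}

Theorem 2 of \cite{CKS} gives rendezvous for $\gamma=0$ and formation for $0<\gamma<1$, both under a bound on the initial energy. It gives deployment for $\gamma\ge1$. Exponential rendezvous for small data is proved in \cite{CKS2}. The closest work is the revised version \cite{CKS3} of \cite{CKS}, which finds the sharp energy bound for rendezvous. It also shows that for $0<\gamma<2/3$ every local minimizer of the potential has $\bar x\ne0$, that this threshold is sharp for $N=4,6,12$, and that nondegenerate minimizers not contained in a great circle attract nearby solutions. Its rendezvous and formation statements \cite[Proposition 2.1]{CKS3} still require an energy bound, and its deployment statement still requires $\gamma\ge1$.

Our main result concerns solutions of arbitrary energy.

\begin{maintheorem}\label{thm1}
For Lebesgue almost every initial datum, the solution to \eqref{main} has the following properties.
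\begin{enumerate}
\item[(i)] If $\gamma=0$, it has an asymptotic rendezvous, and $|x_i-x_j|+|v_i-v_j|$ decays exponentially for all $i,j$.
\item[(ii)] If $0<\gamma<2/3$ and $\gamma\ne1/2$, it has an asymptotic formation.
\item[(iii)] If $\gamma\ge\frac23(1+N^{-1/3})$, it has an asymptotic uniform deployment.
\item[(iv)] If $\gamma>2/3$, all velocities tend to zero. If also $N\ge4$, each $x_i(t)$ converges.
\end{enumerate}
The initial data for which the conclusion of {\rm(i)} holds form an open set.
\end{maintheorem}

Instability of the unwanted equilibria is not enough for this theorem. The damping degenerates on great circles, so there are limit states which rotate forever, and rotation can remove the linear instability. The next result deals with these states. A \emph{regular polygon} means $N$ equally spaced agents on a great circle.

\begin{maintheorem}\label{thm2}
Let $\gamma>0$ and $\gamma\ne1/2$. The initial data whose solutions converge, modulo rotations of the sphere, to a regular polygon moving along its great circle with nonzero speed form a null set.
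\end{maintheorem}

\begin{remark}
\begin{enumerate}
\item Part (iii) goes beyond the range $\gamma\ge1$ when $N\ge9$. By (ii) and (iii), the constant $2/3$ is optimal in both statements as $N\to\infty$. For $N=4,6,12$, see Remark \ref{sharp}.
\item For $0<\gamma<1$, an exceptional set is unavoidable. The regular polygon is an equilibrium with $\bar x=0$. By symmetry and \eqref{moment}, equally spaced agents on the parallel of height $\sqrt{1-\gamma}$ form an equilibrium with $\bar x\ne0$.
\item At $\gamma=1/2$ the polygon has additional neutral modes. We do not know whether (ii) holds at this value.
\end{enumerate}
\end{remark}

Section \ref{sec2} treats the flocking operator and the critical configurations. Section \ref{sec3} proves convergence of solutions. Theorems \ref{thm2} and \ref{thm1} are proved in Sections \ref{sec4} and \ref{sec5}, and Section \ref{sec6} concludes.

\medskip
\noindent{\bf Notation:}
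\begin{itemize}
\item We write $X=(x_i)$, $V=(v_i)$, $\bar v=\frac1N\sum v_i$ and $S=\frac1N\sum x_ix_i^T$. The \emph{rank} of $X$ is the rank of $S$. We call $X$ \emph{centered} if $\bar x=0$.
\item Gradients and Hessians on $(\mathbb S^2)^N$ refer to $\ip\xi\eta_N=\frac1N\sum\ip{\xi_i}{\eta_i}$. We put $K=\|V\|_N$.
\item The relation $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Constants may depend on the parameters and on the state near which we work.
\end{itemize}

\section{Elementary properties of the flocking operator and the critical configurations}\label{sec2}

In this section we collect the static facts used later. Set
\[
U=-\frac{\sigma_a}2|\bar x|^2-\frac{\sigma_r}{4N^2}\sum_{i\ne j}\log(1-c_{ij}),\qquad \E=\frac12K^2+U.
\]
With $D_t$ the covariant derivative, \eqref{main} reads $D_tV=-L(X)V-\nabla U$, where $L$ is symmetric. By \cite{CKS1,CKS}, the vector field is locally Lipschitz, solutions exist for all $t\ge0$, and
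\[
\dot\E=-\D,\qquad \D=\ip{LV}V_N=\frac1{2N^2}\sum_{i,j}\psi_{ij}|R_{ij}v_j-v_i|^2.
\]
The sublevel sets of $\E$ are compact. The time-$t$ maps are locally bi-Lipschitz, so preimages of null sets are null.

Put $w=x_i+x_j$ and $\phi_{ij}=\psi_{ij}/(1+c_{ij})$. Since $R_{ij}v_j=v_j-\ip{v_j}ww/(1+c_{ij})$,
\begin{equation}\label{align}
\begin{aligned}
\psi_{ij}(R_{ij}v_j-v_i)&=\phi_{ij}\big(\tfrac12|w|^2(v_j-v_i)-\ip{v_j}ww\big),\\
\psi_{ij}|R_{ij}v_j-v_i|^2&=\phi_{ij}\big(\tfrac12|w|^2|v_j-v_i|^2+2\ip{v_i}w\ip{v_j}w\big).
\end{aligned}
\end{equation}
By \eqref{psi}, $\phi_{ij}=2\psi(\sqrt{4-|w|^2})/|w|^2$ extends to a continuous positive function of $w$, and
\begin{equation}\label{phi}
|w|\,|\nabla_w\phi_{ij}|\to0\quad\text{as }w\to0.
\end{equation}
It follows that the vector field is \emph{strictly differentiable} at each state with $\D=0$: it differs from an affine map by a map whose Lipschitz constant on a ball tends to zero with the radius. Indeed, the term of an antipodal pair has gradient $O(|w|)$. The term of any other pair is a Lipschitz weight times a smooth function which vanishes at that state.

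The next two lemmas are forms of the holonomy estimate, the moment identity and the conformal variation used in \cite{LS,CKS,CKS3}.

\begin{lemma}\label{hol}
Near a configuration of rank at least two,
\[
\big||v_i|-K\big|\lesssim\sqrt\D,\qquad K^2\lambda_{\min}(S)\lesssim\D.
\]
\end{lemma}

\begin{proof}
The nonantipodal pairs of such a configuration form a connected graph, which gives the first bound. Transport around a triangle of area $E$ rotates vectors by the angle $E$. Cagnoli's formula from spherical trigonometry states that
\[
\sin\frac E2=\frac{|\det(x_i,x_j,x_k)|}{\sqrt{2(1+c_{ij})(1+c_{jk})(1+c_{ki})}}.
\]
Now $2|v_i|\sin(E/2)$ is at most the sum of the three misalignments $|R_{ij}v_j-v_i|$ along the sides. Since $\psi_{ij}\asymp1+c_{ij}$, we get $|v_i||\det(x_i,x_j,x_k)|\lesssim\sqrt\D$. The first bound and the Cauchy--Binet formula give $K^2\det S\lesssim\D$. The two largest eigenvalues of $S$ are bounded below.
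\end{proof}

\begin{lemma}\label{conf}
Let $X$ be a critical point of $U$.
\begin{enumerate}
\item[(a)] If $\bar x\ne0$, then $S\bar x=(1-\gamma)\bar x$. In particular, $\rho=N\gamma$ and $\gamma<1$.
\item[(b)] If $\bar x=0$ and $Se=se$ with $|e|=1$, then $\xi^e_i=e-\ip e{x_i}x_i$ satisfies
\[
\Hess U(\xi^e,\xi^e)=-\sigma_a(1-s)(1-\gamma-s).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Symmetrizing the repulsive terms in $i,j$ gives, at every configuration,
\begin{equation}\label{moment}
\frac1N\sum_iF_i=\sigma_a\big((1-\gamma)I-S\big)\bar x.
\end{equation}
This proves (a), since $\ip{S\bar x}{\bar x}\ge|\bar x|^4$. The inner product of \eqref{moment} with $e$ is $-\ip{\nabla U}{\xi^e}_N$. Differentiating it along $\xi^e$, where the derivative of $\bar x$ is $(I-S)e$, gives (b).
\end{proof}

\begin{lemma}\label{circle}
Let $\gamma>0$ and let $X$ be a critical point of rank two. Then $X$ is a regular polygon in each of the following cases: {\rm(a)} $X$ is centered; {\rm(b)} $\gamma\ne1/2$ and $X$ is close enough to a regular polygon; {\rm(c)} $\gamma>2/3$.
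\end{lemma}

\begin{proof}
Write $x_i=(\cos\theta_i,\sin\theta_i,0)$. In case (a) the attraction vanishes, so $X$ is critical for the logarithmic part of $U$. For a fixed cyclic order, this part is strictly convex in the angles modulo a common shift. Its only critical point is therefore the regular polygon. In case (b) both nonzero eigenvalues of $S$ are close to $1/2$, so $X$ is centered by Lemma \ref{conf}(a).

In case (c), suppose that $\bar x=(m,0,0)$ with $m>0$. Then $\gamma<1$, $\frac1N\sum\cos^2\theta_i=1-\gamma$, and
\[
\sum_{j\ne i}\cot\frac{\theta_i-\theta_j}2=\frac{(N-1)m}\gamma\sin\theta_i.
\]
Multiply by $\sin2\theta_i$, sum over $i$, and use
\[
(\sin2\theta_i-\sin2\theta_j)\cot\frac{\theta_i-\theta_j}2=2\cos(\theta_i+\theta_j)+\cos2\theta_i+\cos2\theta_j.
\]
With $A=2(N-1)/\gamma>N$, this gives
\[
Nm^2+(N-2)(1-2\gamma)=Am\Big(m-\frac1N\sum_i\cos^3\theta_i\Big)\ge Am(m-1+\gamma).
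\]
Maximizing a quadratic in $m$, we obtain
\[
(N-2)(2\gamma-1)\le\frac{A^2(1-\gamma)^2}{4(A-N)}=\frac{(N-1)^2(1-\gamma)^2}{\gamma(2N-2-N\gamma)}.
\]
The right side decreases on $(0,1)$. Hence $\gamma>2/3$ implies $(N-2)/3<(N-1)^2/(8N-12)$, that is, $(5N-7)(N-3)<0$. This is false, so $X$ is centered.
\end{proof}

For deployment we must exclude stable critical points with $\bar x\ne0$. We sum the second variation over a rotation invariant family of vector fields, in the spirit of \cite{LaS}, and use the positive definiteness of Legendre polynomials as in \cite{DGS}.

\begin{proposition}\label{polar}
If $U$ has a critical point with $\bar x\ne0$ and $\Hess U\ge0$, then $\gamma<\frac23(1+N^{-1/3})$.
\end{proposition}

\begin{proof}
By Lemma \ref{conf}(a), we may assume that $\eps=\gamma-2/3\in(0,1/3)$. Let $P_k$ be the Legendre polynomials, and put $\Lambda_k=k(k+1)$ and $M_k=N^{-2}\sum_{i,j}P_k(c_{ij})$. The addition theorem gives $M_k\ge0$. With the Cauchy--Schwarz inequality and Lemma \ref{conf}(a), it also gives
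\begin{equation}\label{M2}
M_2\ge\Big(\frac1N\sum_iP_2\big(\ip{x_i}{\bar x}/|\bar x|\big)\Big)^2=\frac94\eps^2.
\end{equation}

Fix $l\ge3$ and real spherical harmonics $Y_r$ with $\sum_rY_r(x)Y_r(y)=P_l(\ip xy)$. For each $r$, move the agents along geodesics with initial velocities $x_i\times\nabla Y_r(x_i)$. Fix a pair $i\ne j$ and put $c=c_{ij}$. Let $a_i,a_j$ be the components of the two velocities along an oriented great circle through the pair, and let $b_i,b_j$ be the normal components. Then
\[
\dot c^2=(1-c^2)(a_i-a_j)^2,\qquad \ddot c=2(ca_ia_j+b_ib_j)-c(a_i^2+b_i^2+a_j^2+b_j^2).
\]
Differentiating the addition theorem, we find $\sum_ra_i^2=\sum_rb_i^2=\Lambda_l/2$ and
\[
\sum_ra_ia_j=P_l'(c),\qquad \sum_rb_ib_j=cP_l'(c)-(1-c^2)P_l''(c).
\]
For $f=-\log(1-c)$, these formulas and Legendre's equation yield
\begin{align*}
\sum_r\ddot c&=2\Lambda_l(P_l(c)-c),\\
\sum_r\ddot f&=\Lambda_l-2\big((1+c)P_l'\big)'=-\sum_{k=1}^{l-1}(2k+1)(\Lambda_l-\Lambda_k)P_k(c).
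\end{align*}
The last equality holds because two integrations by parts give $\int_{-1}^1((1+c)P_l')'P_k\,dc=\Lambda_l-\Lambda_k$ for $k<l$. At $c=1$ the last polynomial equals $-\Lambda_l(\Lambda_l-2)/2$. Put $g=\sigma_r/(2\sigma_a)>\gamma$. The sum over $r$ of the second variations of $U$ is nonnegative, so
\[
g\sum_{k=1}^{l-1}(2k+1)(\Lambda_l-\Lambda_k)M_k+2\Lambda_lM_l\le2\Lambda_lM_1+g\frac{\Lambda_l(\Lambda_l-2)}{2N}.
\]

Take the least $l$ with $3\eps(\Lambda_l-2)\ge4$. Then $l\ge3$ and $3g(\Lambda_l-2)\ge2\Lambda_l$, so the terms with $M_1$ can be dropped. Hence $10N(\Lambda_l-6)M_2\le\Lambda_l(\Lambda_l-2)$. By \eqref{M2} and the minimality of $l$,
\[
N\eps^3\le\frac2{45}\cdot\frac{\Lambda_l}{\Lambda_l-6}\cdot\frac{\Lambda_l-2}{\Lambda_{l-1}-2}\cdot\eps(\Lambda_{l-1}-2)<\frac2{45}\cdot2\cdot\frac52\cdot\frac43=\frac8{27}.\qedhere
\]
\end{proof}

\section{Invariance principle and convergence of the solution}\label{sec3}

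A continuum of unstable equilibria can attract an open set \cite{Fr}. We therefore prove convergence to a single state, modulo rotations, before we use instability.

\begin{definition}
A state $(X,V)$ is \emph{steady} if $\nabla U(X)=0$ and either $V=0$, or there are a unit vector $n$ and $\omega>0$ such that $x_i\perp n$ and $v_i=\omega\,n\times x_i$ for all $i$.
\end{definition}

For $\gamma>0$ the next lemma is in \cite{CKS,CKS3}. We give a proof which also covers $\gamma=0$.

\begin{lemma}\label{lasalle}
The limit set of each solution is compact and connected, and consists of steady states with the same energy $\E_\infty$.
\end{lemma}

\begin{proof}
By LaSalle's principle, it suffices to show that a solution with $\D\equiv0$ is steady. If its rank is always one, then $x_i=\pm x_1$, all $F_i$ vanish, and the claim is clear. Otherwise, take an interval on which the rank is at least two. If $V\equiv0$ there, the solution is an equilibrium.

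In the remaining case, Lemma \ref{hol} shows that the rank is two on a subinterval. Let $n(t)$ be the unit normal of the plane of the agents. Alignment gives $v_i=a\,n\times x_i+bn$, and hence $\ip{\dot n}{x_i}=-b$ for all $i$. If three positions are distinct at some time, then $\dot n=0$ and $b=0$ near that time. Thus $F_i=\dot a\,n\times x_i$, and $\sum x_i\times F_i=0$ gives $\dot a=0$. The state is then steady. Otherwise there are only two positions, say $x_1\ne\pm x_2$, and so $\sigma_r=0$. Then $\dot c_{12}\equiv0$, whereas $\ddot c_{12}=2b^2(1-c_{12})+\sigma_a(1-c_{12}^2)>0$. This is impossible.
\end{proof}

In the next two proofs we fix a small neighborhood of a limit point. The letter $J$ denotes a compact interval in $[T,\infty)$ during which the solution stays in this neighborhood. The symbol $o(1)$ refers to $T\to\infty$, uniformly in $J$.

\begin{proposition}\label{rank3}
If the limit set contains a state of rank three, then the solution converges to that state.
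\end{proposition}

\begin{proof}
We follow Haraux and Jendoubi \cite{HJ}. The state has the form $(X^*,0)$, and $\D\gtrsim K^2$ near it by Lemma \ref{hol}. Put $Y=K+\|\nabla U\|_N$ and $\HH=\E-U(X^*)+\eps\ip{\nabla U}V_N$. For small $\eps>0$,
\[
-\dot\HH=\D+\eps\big(\|\nabla U\|_N^2+\ip{\nabla U}{LV}_N-\Hess U(V,V)\big)\gtrsim Y^2.
\]
Since $U$ is analytic, \L ojasiewicz's inequality gives $|U-U(X^*)|^{1-\vartheta}\lesssim\|\nabla U\|_N$ near $X^*$ for some $\vartheta\in(0,1/2]$. Hence $|\HH|^{1-\vartheta}\lesssim Y$, and
\begin{equation}\label{length}
\int_JY\,dt\lesssim\sup_J|\HH|^\vartheta.
\end{equation}
By Lemma \ref{lasalle}, $\HH\to0$, so the trajectory has length $o(1)$ over $J$. After a late and close approach to $(X^*,0)$, it cannot leave the neighborhood. It therefore converges.
\end{proof}

Near a configuration of rank two, we work in the quotient by $SO(3)$. The least eigenvalue of $S$ is simple, with a smooth unit eigenvector $n(X)$. Rotate so that $n=e_3$ and $\theta_1=0$, where
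\[
x_i=\Big(\sqrt{1-z_i^2}\cos\theta_i,\sqrt{1-z_i^2}\sin\theta_i,z_i\Big).
\]
Let $u_i$ be the component of $v_i$ along $\tau_i=(-\sin\theta_i,\cos\theta_i,0)$, and let $p_i$ be its northward component. The condition $n=e_3$ imposes two independent constraints on $z$. The reflection $(\theta,u,z,p)\mapsto(\theta,u,-z,-p)$ is a symmetry of the system, and the words \emph{even} and \emph{odd} refer to it.

\begin{proposition}\label{conv0}
If $\gamma=0$, every solution converges modulo rotations to a steady state.
\end{proposition}

\begin{proof}
By Proposition \ref{rank3}, we may assume that all limit states have rank at most two. If all have rank one, then connectedness fixes the signs in $x_i=\pm x_1$ and the energy fixes the speed, so we are done. Otherwise, fix a limit state of rank two, with speed $K^*$, and work near its orbit. For $\gamma=0$, a critical point has $\bar x$ parallel to every $x_i$, so those of rank two are centered. Thus $z$, $p$, $\bar x$ and $u_i-u_1$ are $o(1)$ on $J$.

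Put $P=|p|+K|z|$, $\RR=(|z|+P)P$, $\bar z=\ip{\bar x}n$ and $\bar p=\ip{\bar v}n$. Since $|z|^2=N\lambda_{\min}(S)$, Lemma \ref{hol} gives $K|z|\lesssim\sqrt\D$. For a pair which is nonantipodal at the limit state, the third component of $R_{ij}v_j-v_i$ is $p_j-p_i+O(K|z|)$. These pairs form a connected graph, so
\begin{equation}\label{P}
P\lesssim\sqrt\D+|\bar p|.
\end{equation}
We claim that
\begin{equation}\label{Rint}
\int_J\RR\,dt=o(1).
\end{equation}

\noindent$\circ$ Case 1: $K^*>0$. Here $|z|\lesssim\sqrt\D$. The vector $\dot n$ is linear in $V$ and vanishes when $z=p=0$, so $|\dot n|\lesssim P$. Hence $\dot{\bar z}=\bar p+O(|\bar x|P)$ and $\dot{\bar p}=O(|z|+P)$. By \eqref{P},
\[
\frac d{dt}(\bar z\bar p)\ge\frac12\bar p^2-C\D.
\]
Since $\RR\lesssim\D+\bar p^2$ and $\D$ is integrable, \eqref{Rint} follows.

\noindent$\circ$ Case 2: $K^*=0$. Now $\E\ge\E_\infty=0$, so $\sigma_a|\bar x|^2\le K^2$. By \eqref{moment} and Lemma \ref{hol},
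\[
\dot{\bar v}=\sigma_a(I-S)\bar x-K^2\bar x+O(\sqrt\D),
\]
where $I-S$ is uniformly positive definite and $K$ is small. Thus $\frac d{dt}\ip{\bar x}{\bar v}\ge|\bar v|^2-C\D$. For small $\eps>0$, the function $\HH=\E-\eps\ip{\bar x}{\bar v}$ therefore satisfies $-\dot\HH\gtrsim P^2$ and $|\HH|\lesssim K^2$. It follows that
\[
|\HH|^{1/2}\RR\lesssim K\RR\lesssim P^2\lesssim-\dot\HH.
\]
Also, $\RR=0$ on any interval where $\HH=0$. Hence $\int_J\RR\lesssim\sup_J|\HH|^{1/2}=o(1)$, and the claim is proved.

We next expand the even equations about $z=p=0$, keeping the factors $\phi_{ij}$ in \eqref{align} unexpanded. The expressions for $\dot\theta_i$ and the alignment are linear in $V$, so by evenness their errors are $O(K|z|^2+|z||p|)$. The inertial terms are quadratic in $V$ and vanish at $z=p=0$, so they are $O(P^2)$. Also $|\dot z|\lesssim P$. With $m$ the horizontal part of $\bar x$, we obtain
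\begin{align*}
\dot\theta_i&=u_i-u_1+O(\RR),\qquad \dot m=\frac1N\sum_i(u_i-u_1)\tau_i+O(\RR),\\
\dot u_i&=\frac1N\sum_j\phi_{ij}\big(1+\cos(\theta_j-\theta_i)\big)(u_j-u_i)+\sigma_a\ip m{\tau_i}+O(\RR).
\end{align*}
Thus $q=((u_i-u_1)_{i\ge2},m)$ solves $\dot q=A(t)q+O(\RR)$, where $A(t)$ is close to its value $A$ at the limit state.

The matrix $A$ is hyperbolic. Indeed, $\sum\tau_i=0$ at the limit state. If we normalize $\sum u_i=0$, then solutions of $\dot q=Aq$ satisfy
\[
\frac d{dt}\Big(\frac1N\sum_iu_i^2-\sigma_a|m|^2\Big)=-\frac1{N^2}\sum_{i,j}\psi_{ij}(u_i-u_j)^2.
\]
A constant or periodic solution therefore has $u=0$. Then $m=0$, because the $\tau_i$ span the plane.

For any hyperbolic $A$ with stable projection $\Pi_s$, variation of constants gives
\begin{equation}\label{dich}
\int_{t_0}^{t_1}|q|\,dt\le C_A\Big(|\Pi_sq(t_0)|+|q(t_1)|+\int_{t_0}^{t_1}|\dot q-Aq|\,dt\Big).
\end{equation}
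If the neighborhood is small, \eqref{Rint} and \eqref{dich} yield $\int_J|q|=o(1)$. Hence $\int_J|\dot\theta|=o(1)$. The variables $z,p,u_i-u_1$ are $o(1)$, and the energy determines $|u_1|$ up to $o(1)$. After a late and close approach, the solution therefore stays near the orbit of the limit state and converges to it.
\end{proof}

The following is a Lipschitz form of the classical center-stable manifold argument.

\begin{lemma}\label{null}
Let a locally Lipschitz vector field vanish at $0$ and be strictly differentiable there, with derivative $A$. Let $\nu\in\mathbb R$ be such that $A-\nu I$ is hyperbolic and has an eigenvalue with positive real part. For small $\eps>0$, the initial values of solutions with $\sup_{t\ge0}|q(t)|\le\eps$ and $e^{-\nu t}q(t)\to0$ form a null set.
\end{lemma}

\begin{proof}
Let $\delta$ be the difference of two such solutions. Apply \eqref{dich} to $e^{-\nu t}\delta$ and $A-\nu I$, absorb the last term, and let $t_1\to\infty$. We see that $\Pi_s\delta(0)=0$ implies $\delta=0$. So the set in question, which is Borel, meets each fiber of $\Pi_s$ at most once. Fubini's theorem applies.
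\end{proof}

Call a steady state a \emph{saddle} if $\Hess U(\xi,\xi)<0$ for some $\xi$. When $V\ne0$, we require $\xi$ to be tangent to the great circle of the motion.

\begin{proposition}\label{saddle}
The initial data whose solutions converge modulo rotations to a saddle form a null set.
\end{proposition}

\begin{proof}
At a state of rest, the linearized equation is $\ddot\xi+L\dot\xi+(\Hess U)\xi=0$. At a rotating state, the same equation, restricted to directions along the circle, governs the invariant subsystem of motions on that circle. The least eigenvalue of the symmetric operator $\lambda^2I+\lambda L+\Hess U$ is negative at $\lambda=0$ and positive for large $\lambda$. Hence the linearization has an eigenvalue $\lambda>0$. It survives in the quotient by $SO(3)$, since the directions removed from this equation have eigenvalue zero.

The action of $SO(3)$ is free except at states of rest of rank one. Where it is free, we apply Lemma \ref{null} in the quotient with a small $\nu>0$. Countably many of the resulting neighborhoods cover these saddles. We then take preimages of the null sets under the flow at integer times.

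For states of rest of rank one, we view the solution in the frame which starts at the identity and turns with angular velocity $x_1\times v_1$. This gives an autonomous system with the same initial datum, in which $x_1$ is constant. The solution then converges to one equilibrium. The added vector field changes the linearization by a map into the tangent space of the orbit, and both linearizations vanish on that space. So $\lambda$ is still an eigenvalue, and the same argument applies.
\end{proof}

\section{Rotating regular polygons}\label{sec4}

In this section we prove Theorem \ref{thm2}. For $0<\gamma<1/2$, a rotating regular polygon is a saddle by Lemma \ref{conf}(b) with $s=1/2$, and Proposition \ref{saddle} applies. We assume from now on that $\gamma>1/2$.

Label the agents in cyclic order, and linearize at the polygon with speed $\omega>0$. In a frame which turns with the polygon, \eqref{align} shows that the vertical part of $R_{ij}v_j-v_i$ is, to first order,
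\[
\dot z_j-\dot z_i+\omega\tan\frac{\theta_j-\theta_i}2\,(z_i+z_j).
\]
Antipodal pairs give no linear alignment term. The discrete Fourier coefficients of the angular and vertical displacements therefore satisfy
\begin{equation}\label{modes}
\ddot{\hat\theta}_k+d_k\dot{\hat\theta}_k+h_k\hat\theta_k=0,\qquad
\ddot{\hat z}_k+d_k\dot{\hat z}_k+(\omega^2-\kappa_k-\ii\omega g_k)\hat z_k=0,
\end{equation}
for $0\le k<N$. Here, with $\vartheta$ running over $2\pi j/N$, $1\le j<N$, and $\psi_\vartheta=\psi(2\sin\frac\vartheta2)$,
\begin{gather*}
d_k=\frac1N\sum_\vartheta\psi_\vartheta(1-\cos k\vartheta),\qquad
g_k=\frac1N\sum_{\vartheta\ne\pi}\psi_\vartheta\tan\frac\vartheta2\sin k\vartheta,\\
h_k=\frac{\sigma_r}{2N}k(N-k)-\frac{\sigma_a}2(\delta_{k,1}+\delta_{k,N-1}),\\
\kappa_k=\frac{\sigma_r}{2N}(k-1)(N-1-k)+\sigma_a\delta_{k,0}.
\end{gather*}
We used $\sum_\vartheta(1-\cos k\vartheta)/(1-\cos\vartheta)=k(N-k)$. The modes behave as follows.
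\begin{itemize}
\item For $k\ne0$ we have $d_k>0$, and $h_k>0$ because $\gamma>1/2$. These angular modes decay.
\item The vertical mode $k=1$ has the roots $\ii\omega$ and $-d_1-\ii\omega$. The first is a tilt of the circle and disappears in the quotient. The mode $N-1$ is its conjugate.
\item The vertical mode $k=0$ solves $\ddot{\hat z}_0+(\omega^2-\kappa_0)\hat z_0=0$. It is undamped.
\item For $2\le k\le N-2$ we have $\kappa_k>0$. A number $r>-d_k/2$ is the real part of a root exactly when
\[
r^2+d_kr-\kappa_k+\omega^2\Big(1-\frac{g_k^2}{(2r+d_k)^2}\Big)=0.
\]
The left side has positive derivative in $r$. Put $\omega_k=(\kappa_k/(1-g_k^2/d_k^2))^{1/2}$ if $|g_k|<d_k$, and $\omega_k=\infty$ otherwise. The mode is unstable for $\omega<\omega_k$ and decays for $\omega>\omega_k$. At $\omega_k$, exactly one root $\lambda_k(\omega)$ lies on the imaginary axis. It is simple, and $\re\lambda_k'(\omega_k)<0$.
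\end{itemize}
Let $\omega_*$ be the largest of $\sqrt{\max(\kappa_0,0)}$ and the numbers $\omega_k$. There is an unstable eigenvalue exactly when $\omega<\omega_*$. For example, $\psi(r)=4-r^2$ gives $g_k=0$ for $2\le k\le N-2$, so $\omega_*<\infty$ for every $N$.

Fix a finite $\omega_0\ge\omega_*$ with $\omega_0>0$. Let $\mathcal K=\{2\le k\le N/2:\omega_k=\omega_0\}$, which is empty if $\omega_0>\omega_*$. We use the coordinates of Section \ref{sec3}, with $u_1$ replaced by the variable $\omega$ defined by
\[
\E=U(\text{polygon})+\tfrac12\omega^2.
\]
We separate the modes by a linear change of variables which depends smoothly on $\omega$ and preserves parity. This gives coordinates $(\omega,q)$ in which the polygons are the states $q=0$, where $q=(s,y)$ and $y=(a,b)$. The vector $s$ collects the decaying modes, including all even ones. Further, $a=(\hat z_0,\hat p_0)$, and $b=(b_k)_{k\in\mathcal K}$ collects the other neutral modes. The variable $b_k$ is complex for $k<N/2$. For $k=N/2$, both $b_k$ and $\lambda_k$ are real. The system becomes
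\begin{equation}\label{nf}
\omega\dot\omega=-\D,\quad \dot s=B(\omega)s+G,\quad \dot a=A(\omega)a+H_0,\quad \dot b_k=\lambda_k(\omega)b_k+H_k.
\end{equation}
Here $B(\omega_0)$ is stable and $A(\omega)a=(a_2,-\Omega^2a_1)$ with $\Omega^2=\omega^2-\kappa_0$. The remainders $G$ and $H=(H_0,(H_k))$ vanish at $q=0$.

\begin{lemma}\label{rem}
Near $(\omega_0,0)$,
\[
|\nabla G|+|\nabla H|\lesssim|q|,\qquad |\nabla_{\omega,y}H|\lesssim|s|+|q|^2,\qquad |z|^2\lesssim\D\lesssim|q|^2.
\]
There is a quadratic form $Q(q)$ with $|\nabla(\D-Q)|=o(|q|)$ as $(\omega,q)\to(\omega_0,0)$, and
\[
Q(0,a,b)=Q(0,a,0)+\sum_{k\in\mathcal K}\chi_k|b_k|^2,\qquad \chi_k>0.
\]
\end{lemma}

\begin{proof}
First freeze the weights of the nonantipodal pairs at their values $\psi^*_{ij}$ on the polygon, and omit the alignment of the antipodal pairs. The field is then smooth. The bounds on $G$ and $H$ follow from Taylor's formula, because $H$ is odd and so has no term quadratic in $y$.

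A nonantipodal pair adds $\psi_{ij}-\psi_{ij}^*$ times a smooth field which vanishes at $q=0$. The weight is a $C^1$ function of the smooth even function $c_{ij}$. Hence $|\psi_{ij}-\psi^*_{ij}|\lesssim|s|+|q|^2$ and $|\nabla_{\omega,y}\psi_{ij}|\lesssim|q|$, which suffices.

By \eqref{align}, an antipodal pair adds terms $\phi_{ij}w_\alpha w_\beta f$ with $f$ smooth and $|w|\lesssim|q|$. Their gradients are $O(|q|)$ by \eqref{phi}. In an odd equation, we may take $f$ odd unless exactly one of $\alpha,\beta$ equals $3$. If $f$ is odd, the gradient is $O(|q|^2)$. For $w_\alpha w_3$ with $\alpha\ne3$, evenness gives $|w_\alpha|\lesssim|s|+|q|^2$ and $|\nabla_{\omega,y}w_\alpha|\lesssim|q|$. With \eqref{phi}, this gives the required bound.

The lower bound on $\D$ is Lemma \ref{hol}. By \eqref{align}, each term of $\D$ is $\psi_{ij}$ or $\phi_{ij}$ times a smooth function vanishing to second order at $q=0$. Freezing these factors and using \eqref{phi} gives $Q$. On the odd variables, $Q$ is invariant under the cyclic shift of labels. The variables $a$ and $b_k$ belong to distinct representations of this shift, so $Q$ has the stated form. Finally, $\chi_k>0$ because $Q\gtrsim|z|^2$.
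\end{proof}

Along a solution with $\Omega^2>0$, put $|a|_\Omega=(a_1^2+a_2^2/\Omega^2)^{1/2}$. Since $\Omega$ is bounded and nonincreasing, any function $a$ with $\dot a=A(\omega)a+f$ satisfies
\begin{equation}\label{osc}
|a|\lesssim|a|_\Omega\lesssim\frac{|a|}\Omega,\qquad \frac d{dt}|a|_\Omega\ge-C\frac{|f|}\Omega.
\end{equation}
These bounds remain valid when $\Omega\to0$.

\begin{lemma}\label{rates}
Suppose that $(\omega,q)\to(\omega_0,0)$, and put $\mu=(\omega^2-\omega_0^2)/2$. Then either $q$ decays exponentially, or $\mathcal K\ne\emptyset$ and there is $C_0$ such that, for large $t$,
\begin{equation}\label{slow}
C_0^{-1}\le t\mu\le C_0,\qquad t|b|+t^{3/2}|a|+t^2|s|\le C_0.
\end{equation}
\end{lemma}

\begin{proof}
Assume that $q$ does not decay exponentially. In particular, it never vanishes. We first compare the stable and neutral modes, as in \cite{MZ}. In suitable norms, for some $\nu>0$ and large $t$,
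\[
\frac d{dt}|s|\le-4\nu|s|+C|y|^2,\qquad \frac d{dt}|y|\ge-\nu|y|-C|s|^2.
\]
For large $t$ the region $|s|\le|y|$ is forward invariant. The solution enters it, since otherwise $q$ would decay exponentially. In this region, $\frac d{dt}(|s|/|y|^2)\le-\nu|s|/|y|^2+C$. Therefore
\[
|s|\lesssim|y|^2,\qquad |H|\lesssim|y|^3.
\]

On $[t,t+1]$, the function $y$ now differs by $o(|y(t)|)$ from a solution of the linear system at $\omega_0$. A nonzero solution of that system cannot have $z\equiv0$. By Lemma \ref{rem},
\[
\int_t^{t+1}\D\asymp|y(t)|^2\asymp\int_t^{t+1}|y|^2,\qquad\text{so}\qquad \mu(t)\asymp M(t):=\int_t^\infty|y|^2.
\]
We have $\liminf|y|^2/M=0$, for otherwise $M$, and then $y$, would decay exponentially. Since $\Omega^2\ge2\mu$, this gives $\liminf|a|_\Omega=0$. Put $Y(t)=\sup_{\tau\ge t}|y(\tau)|$. By \eqref{osc},
\[
|a(t)|\lesssim\int_t^\infty|y|^3M^{-1/2}\le2Y(t)M(t)^{1/2}.
\]
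Since $\omega\ge\omega_0$, we have $\re\lambda_k(\omega)\le0$. Thus $\sup_{\tau\ge t}|b(\tau)|\le|b(t)|+CY(t)M(t)$. Together these estimates give $Y\lesssim|b|$. Hence $\mathcal K\ne\emptyset$, $|y|\asymp|b|$ and $|a|\lesssim M^{1/2}|b|$.

By \eqref{nf}, $\frac d{dt}\log|b|\to0$, so $|b|^2=o(M)$. As $-\re\lambda_k\asymp\mu$, we conclude that
\[
-\frac d{dt}|b|^2\asymp M|b|^2\asymp-\frac d{dt}M^2.
\]
Integration gives $|b|\asymp M$. Then $-\dot M\asymp M^2$, so $M\asymp1/t$ and \eqref{slow} follows.
\end{proof}

The second alternative occurs only where stability changes along the line of equilibria $q=0$, a situation known as bifurcation without parameters \cite{FLA}. Here several modes may be neutral at once and $\psi$ is only $C^1$, so we argue directly.

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
There are finitely many cyclic orders, and we fix one. Let $\omega_\infty>0$ be the limit speed. We write $\delta f$ for the difference of the values of $f$ on two solutions, and $f^\circ$ for their average.

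\medskip
\noindent$\circ$ Case 1: $\omega_\infty<\omega_*$. There is an unstable eigenvalue. Lemma \ref{null} applies as in Proposition \ref{saddle}.

\medskip
\noindent$\circ$ Case 2: $\omega_\infty>\omega_*$. By Lemma \ref{rates}, $q$ decays exponentially. Fix a short closed interval in $(\omega_*,\infty)$ and numbers $0<\eps\le\nu$. Consider the solutions for which $\omega(t)$ lies in this interval and $|q(t)|\le\eps e^{-\nu t}$ for all $t\ge0$. For two of them, $\delta=(\delta\omega,\delta s,\delta a)$ satisfies
\[
\dot\delta=\big(0\oplus B(\omega)\oplus A(\omega)\big)\delta+O(\eps e^{-\nu t}|\delta|).
\]
The linear part has a bounded forward propagator, because $B$ is close to a fixed stable matrix and $\Omega$ is monotone and bounded below. Hence $|\delta(t)|\lesssim|\delta(0)|$. Since $\delta a\to0$, \eqref{osc} gives $|\delta a(0)|\lesssim(\eps/\nu)|\delta(0)|$.

If $\eps/\nu$ is small, two such solutions whose initial data differ only in $a$ must coincide. By Fubini's theorem, their initial data form a null set. Every solution in Case 2 lies, at some integer time, in one of countably many such sets.

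\medskip
\noindent$\circ$ Case 3: $\omega_\infty=\omega_*$. Take $\omega_0=\omega_*$. If $q$ decays exponentially, so does $\mu$. The linearization has the eigenvalue $0$, so Lemma \ref{null}, with a sequence $\nu\uparrow0$, shows that these solutions form a null set.

For the others, fix an integer $C_0$ and then a large integer $T$. We claim that two solutions which satisfy \eqref{slow} on $[T,\infty)$ and have the same values of $(s,b)$ at time $T$ coincide. By Fubini's theorem and a countable union over $C_0$ and $T$, this will finish the proof. Below, constants may depend on $C_0$ but not on $T$, and $o(1)$ refers to $T\to\infty$.

Write $\re\lambda_k=-\alpha_k\mu+O(\mu^2)$, where $\alpha_k>0$. On each solution we remove the phase by setting
\[
\beta_k=b_k\exp\Big(-\ii\int_T^t\im\lambda_k(\omega)\,d\tau\Big).
\]
For the pair of solutions, put
\[
\Xi=\frac1t\int_T^t|\delta\mu|\,d\tau,\qquad \Delta=|\delta\mu|+|\delta\beta|+|\delta a|+t^{3/4}|\delta s|+\Xi.
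\]
By \eqref{slow}, $\Delta=O(t^{-1}\log t)$. The two phases differ by $O(t\Xi)$, so $|\delta b|\lesssim|\delta\beta|+\Xi$. Lemma \ref{rem} gives $|H|\lesssim t^{-3}$, $|\delta H|\lesssim t^{-7/4}\Delta$ and $|\delta G|\lesssim t^{-1}\Delta$. It also gives $\delta\D=\sum\chi_k\delta(|b_k|^2)+o(1)t^{-1}\Delta$, because $Q$ does not couple $a$ with $b$. Therefore
\begin{align*}
\frac d{dt}\delta\mu&=-2\sum_k\chi_k\re\big(\overline{\beta_k^\circ}\,\delta\beta_k\big)+o(1)t^{-1}\Delta,\\
\frac d{dt}\delta\beta_k&=-\alpha_k\big(\mu^\circ\delta\beta_k+\beta_k^\circ\delta\mu\big)+o(1)t^{-1}\Delta.
\end{align*}
Let $\Psi=(\delta\mu)^2-\sum_k(2\chi_k/\alpha_k)|\delta\beta_k|^2$. The mixed terms cancel in $\dot\Psi$, and so
\[
\frac d{dt}(t^{2\eta}\Psi)=t^{2\eta-1}\Big(2\eta(\delta\mu)^2+4\sum_k\chi_k\Big(t\mu^\circ-\frac\eta{\alpha_k}\Big)|\delta\beta_k|^2+o(1)\Delta^2\Big).
\]
Fix $0<\eta<\min\{1/2,\min_k\alpha_k/C_0\}$, and set $[f]^2=\int_T^\infty t^{2\eta-1}|f|^2dt$. Then $[\Delta]<\infty$ and $t^{2\eta}\Psi\to0$. Moreover, $\Psi(T)\ge0$ because $\delta b(T)=0$. Integrating, we obtain
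\begin{equation}\label{key}
[\delta\mu]+[\delta\beta]\le o(1)[\Delta].
\end{equation}

It remains to bound the other three parts of $\Delta$. By Hardy's inequalities, the operators $f\mapsto t^{-1}\int_T^tf\,d\tau$ and $f\mapsto\int_t^\infty f\,d\tau/\tau$ have norms at most $1/(1-\eta)$ and $1/\eta$ for $[\,\cdot\,]$. Thus $[\Xi]\lesssim[\delta\mu]$. Next, $\delta s(T)=0$ and $\frac d{dt}|\delta s|\le-\nu|\delta s|+Ct^{-1}\Delta$ for some $\nu>0$, in a suitable norm. Hence $[t^{3/4}\delta s]\lesssim T^{-1/4}[\Delta]$. Finally,
\[
\frac d{dt}\delta a=A(\omega)\delta a+O\big(t^{-3/2}|\delta\mu|+t^{-7/4}\Delta\big).
\]
Since $\Omega^2\ge2\mu\gtrsim1/t$, we have $|\delta a|_\Omega\to0$, and \eqref{osc} gives
\[
|\delta a(t)|\lesssim\int_t^\infty\big(|\delta\mu|+\tau^{-1/4}\Delta\big)\frac{d\tau}\tau.
\]
So $[\delta a]\lesssim[\delta\mu]+T^{-1/4}[\Delta]$. With \eqref{key}, these bounds give $[\Delta]\le o(1)[\Delta]$. For large $T$ this forces $\Delta\equiv0$, which proves the claim.
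\end{proof}

\section{Asymptotic behavior of almost every solution}\label{sec5}

We now assemble the proof of Theorem \ref{thm1}. We first need a local rendezvous estimate at arbitrary speed. For small speeds, compare \cite{CKS2}.

\begin{lemma}\label{local}
Let $\gamma=0$ and $r=\max_i(|x_i-x_1|+|v_i-v_1|)$. For each $\E_0$ there is $r_0>0$ such that $r$ decays exponentially whenever $\E(0)\le\E_0$ and $r(0)<r_0$.
\end{lemma}

\begin{proof}
Let $\xi_i$ and $\eta_i$ be the projections of $x_i-x_1$ and $v_i-v_1$ onto $T_{x_1}\mathbb S^2$. The normal components are $O(r^2)$ and $-\ip{v_1}{\xi_i}+O(r^2)$, respectively. Hence $r\asymp\max_i(|\xi_i|+|\eta_i|)$ for small $r$. From \eqref{main} and \eqref{align},
\[
D_t\xi_i=\eta_i+O(r^2),\qquad D_t\eta_i=-\psi(0)\eta_i-W\xi_i+O(r^2),
\]
where $W=(\sigma_a+|v_1|^2)I-v_1v_1^T\ge\sigma_aI$ and $D_tW=O(r)$. For small $\eps>0$, the function
\[
\HH=\sum_i\big(|\eta_i|^2+\ip{W\xi_i}{\xi_i}+\eps\ip{\xi_i}{\eta_i}\big)
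\]
satisfies $\HH\asymp r^2$ and $-\dot\HH\gtrsim\HH$ while $r$ is small.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
We discard the null set of Proposition \ref{saddle} and, in (ii)--(iv), that of Theorem \ref{thm2}.

For (i), the solution converges modulo rotations to a steady state by Proposition \ref{conv0}. Suppose that this state has rank at least two. Then it is centered, and $S$ has an eigenvalue $s\le1/2$ with eigenvector in the span of the positions. By Lemma \ref{conf}(b), it is a saddle. Suppose instead that it consists of two antipodal clusters. Moving one cluster along a great circle, which we take to be that of the motion if $V\ne0$, increases $|\bar x|^2$ to second order. This state is also a saddle. Hence all positions and all velocities coincide in the limit. Lemma \ref{local} gives the exponential rate and, with continuous dependence on the data, the openness.

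For (ii), suppose that the limit set contains a centered state. If it also contains a state of rank three, it is a single point by Proposition \ref{rank3}. Otherwise all limit states have rank two. By Lemma \ref{circle}(a), (b) and connectedness, they are all regular polygons with the same cyclic order, and the energy fixes their speed. This speed is zero by Theorem \ref{thm2}. In both cases the solution converges modulo rotations to a centered state of rest. Since $\lambda_{\min}(S)\le1/3<1-\gamma$, Lemma \ref{conf}(b) shows that this state is a saddle, which we have excluded. Hence $\bar x\ne0$ on the compact limit set. Lemma \ref{conf}(a) gives $\rho=N\gamma$ there, and (ii) follows.

For (iv), Proposition \ref{rank3} and Lemma \ref{circle}(c) leave two possibilities. The solution converges either to a state of rest of rank three or, modulo rotations, to a regular polygon. The polygon is at rest by Theorem \ref{thm2}, so $V\to0$. If $N\ge4$, the polygon at rest is a saddle, because $\kappa_2>0$ in \eqref{modes}. Only the first possibility then remains.

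For (iii), the same two possibilities occur. A regular polygon is centered. A limit of rank three is not a saddle, so $\Hess U\ge0$ there, and it is centered by Proposition \ref{polar}.
\end{proof}

\begin{remark}\label{sharp}
For $N=4,6,12$ and $\gamma>2/3$, the regular tetrahedron, octahedron and icosahedron are local minimizers of $U$ \cite[Proposition 5.3]{CKS3}. Near such a minimizer $X^*$ we have $\|\nabla U\|_N^2\lesssim U-U(X^*)$. So the function $\HH$ of Proposition \ref{rank3} is nonnegative for small $\eps$, and \eqref{length} shows that $(X^*,0)$ is Lyapunov stable. Since $S=I/3$ at $X^*$, all nearby critical points are centered by Lemma \ref{conf}(a). An open set of initial data therefore has an asymptotic uniform deployment. For these $N$, the conclusion of (ii) fails for every $\gamma>2/3$.
\end{remark}

\section{Conclusion}\label{sec6}

Outside a null set of initial data, no energy bound is needed for rendezvous when $\gamma=0$, or for formation when $0<\gamma<2/3$ and $\gamma\ne1/2$. For $\gamma>2/3$ almost every ensemble stops, and for $\gamma\ge\frac23(1+N^{-1/3})$ almost every ensemble is uniformly deployed. Two questions remain: whether formation is almost global at $\gamma=1/2$, and how wide the transition region above $2/3$ really is.

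\end{document}
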